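# The Critical Step of Inertial Halpern–Mann Algorithms for Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an infinite-dimensional, uniformly convex and uniformly smooth Banach space. We study projection-free Halpern–Mann algorithms that extrapolate in $X^*$ with finitely many constant inertial coefficients, subject to a root condition. For each such algorithm and each such space we identify a critical step $\lambda_X$. Below it, the algorithm converges strongly for every relatively nonexpansive mapping. Above it, the algorithm fails for a Lipschitz one. The borderline step is not decided. The number $\lambda_X$ is defined by one norm inequality for periodic sequences, in which no mapping appears. For the usual one-step inertia $\mu\in(0,1)$, we show that $\lambda_X$ takes its largest possible value only in Hilbert spaces, and exceeds its smallest possible value exactly when Alber's functional is quasi-symmetric. We also find its sharp asymptotics in $L^p$ and in the Schatten classes as $p\to1$ or $p\to\infty$.

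2020 *Mathematics Subject Classification.* 47H09, 47J25, 46B20.

*Key words and phrases.* Inertial algorithm, Relatively nonexpansive mapping, Strong convergence, Critical step, Bregman distance.

## 1. Introduction and Preliminaries

In an inertial method, as first proposed by Polyak [21], each iterate inherits part of the preceding displacement. In Hilbert spaces, a fixed amount of inertia is compatible with convergence if the step is not too large. This paper determines how large the step may be in a given Banach space.

Throughout, $X\ne\{0\}$ is a real, uniformly convex and uniformly smooth Banach space. Its normalized duality mapping $J:X\to X^*$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
It has the following properties.

- (A1) $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.
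- (A2) $\phi(y+h,x)+\phi(y-h,x)=\phi(y+h,y)+\phi(y-h,y)+2\phi(y,x)$.
- (A3) If $G(r)=\|x+rh\|^2$, then $\phi(x+sh,x+th)=\int_I|s-r|\,dG'(r)$, where $I$ is the interval between $s$ and $t$. In particular, $\phi(x,x+th)$ is nondecreasing in $t\ge0$.

The generalized projection $\Pi_Kv$ is the minimizer of $\phi(\cdot,v)$ on a nonempty closed convex set $K$. For $T:X\to X$, let $F(T)$ be the fixed point set, and let $\hat F(T)$ be the set of weak limits of sequences with $x_n-Tx_n\to0$. The mapping $T$ is *relatively nonexpansive* if $\hat F(T)=F(T)\neq\emptyset$ and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in X$.

Building on Takahashi, Takeuchi and Kubota [22] and on Chidume et al. [8], Alizadeh and Moradlou [2] proved strong convergence for an algorithm of the form
$$
\begin{cases}
u_n=t_n+\mu_n(t_n-t_{n-1}),\\
K_{n+1}=\{u\in K_n:\ \phi(u,y_n)\le\phi(u,u_n)\},\\
t_{n+1}=\Pi_{K_{n+1}}t_0,
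\end{cases}
$$
where $Jy_n$ is a convex combination of $Ju_n$ and $JTu_n$. The nested projections force $t_{n+1}-t_n\to0$ whatever the inertia is, at the price of one more constraint in each iteration.

Without inertia, the projections can be replaced by a Halpern anchor, as Nilsrakoo and Saejung [19] showed. Inertial Halpern methods in Banach spaces usually choose $\mu_n$ from the iterates so that the inertial term is a negligible error; see, for example, [9]. Neither approach tells us how much inertia the space can support.

More is known in Hilbert spaces, beginning with Alvarez and Attouch [3]; see also [6], and [10, 11] for several inertial terms. Maulén, Fierro and Peypouquet [18] obtain weak convergence of the inertial Mann iteration with inertia $\mu$ and step $\lambda$ when
$$\lambda(1-\mu+2\mu^2)<(1-\mu)^2.\tag{1.1}$$

We consider the following general algorithm. Fix real coefficients $\mu_1,\dots,\mu_m,\nu_1,\dots,\nu_m$. Given an anchor $v\in X$ and initial points $t_0,\dots,t_m\in X$, put, for $n\ge m$,
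$$
\begin{cases}
Jw_n=Jt_n+\sum_{j=1}^m\mu_j(Jt_{n+1-j}-Jt_{n-j}),\\
Ju_n=Jt_n+\sum_{j=1}^m\nu_j(Jt_{n+1-j}-Jt_{n-j}),\\
Jt_{n+1}=Jw_n+\lambda_n(JTu_n-Ju_n)+\alpha_n(Jv-Ju_n).
\end{cases}\tag{1.2}
$$
This includes heavy-ball, reflected and multi-step inertial methods. Example 3.1 explains why we extrapolate in $X^*$.

Let $z$ denote both a complex variable and the shift $(za)_n=a_{n-1}$. Put
$$A(z)=1-\sum_{j=1}^m\mu_jz^j,\qquad B(z)=1+(1-z)\sum_{j=1}^m\nu_jz^{j-1},\qquad D(z)=z^{-1}(1-z)A(z).$$
For $a_n=Jt_n$ we have $(Ba)_n=Ju_n$ and $(Da)_n=Jt_{n+1}-Jw_n$. We always assume the *root condition*
$$A(z)\ne0\quad\text{for }|z|\le1.\tag{1.3}$$
It says that motion under inertia alone comes to rest, and it holds if $\sum|\mu_j|<1$. For $\lambda>0$, set
$$C_\lambda=B+\lambda^{-1}D,\qquad P_\lambda(z)=\lambda zC_\lambda(z)=(1-z)A(z)+\lambda zB(z).$$

**Definition 1.1.** A number $\lambda>0$ is *admissible* for a nonzero real Banach space $Y$ if
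$$\sum_{n=1}^N\|(Ba)_n\|^2\le\sum_{n=1}^N\|(C_\lambda a)_n\|^2\tag{1.4}$$
for every $N$ and every $N$-periodic sequence $a$ in $Y$. The *critical step* $\lambda_Y$ is the supremum of the admissible numbers, with $\sup\emptyset=0$.

We need some known facts and three elementary lemmas.

**Lemma 1.2** ([1, 13, 17, 24]).

1. *If $T$ is relatively nonexpansive, then $F(T)$ is closed and convex, and $q=\Pi_{F(T)}v$ satisfies $\langle x-q,Jv-Jq\rangle\le0$ for all $x\in F(T)$.*
2. *If $\phi(q,x_n)\to0$, then $x_n\to q$.*
3. *There is a continuous, strictly increasing function $g$ with $g(0)=0$ such that, for $R>0$, $\tau\in[0,1]$ and $b,d\in X^*$ of norm at most $R$,*
$$\|(1-\tau)b+\tau d\|^2\le(1-\tau)\|b\|^2+\tau\|d\|^2-\tau(1-\tau)R^2g(\|b-d\|/R).$$

**Lemma 1.3.** *Let $Q$ be a real polynomial of degree at most $l$, with $Q(0)=1$ and no zeros in the closed unit disc. There are $M>0$ and $\rho\in(0,1)$ such that every sequence $e$ in a Banach space satisfies*
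$$\|e_n\|\le M\rho^{n-k}\max_{k-l<j\le k}\|e_j\|+M\max_{k<j\le n}\|(Qe)_j\|\qquad(n>k).$$

*Proof.* The companion matrix of the recursion has spectral radius less than one. Apply variation of constants. □

**Lemma 1.4.** *Let $Y$ be a nonzero real Banach space.*

1. *The admissible numbers for $Y$ form the interval $(0,\lambda_Y]$, and $\lambda_Y\le\lambda_{\mathbb R}\le A(1)$. A number $\lambda>0$ is admissible for $\mathbb R$, or for any Hilbert space, if and only if $|P_\lambda|\ge\lambda|B|$ on the unit circle.*
2. *If $0<\lambda\le\lambda_{\mathbb R}$, then $P_\lambda$ has no zeros in the closed unit disc. The coefficients of*
$$K_\lambda(z)=\frac{\lambda zB(z)}{P_\lambda(z)}=\sum_{j\ge1}k_jz^j$$
*decay geometrically and satisfy $\sum k_j=1$ and $|k_j|\le1$. Such a $\lambda$ is admissible for $Y$ if and only if convolution with $k$ has norm at most one on $\ell^2(\mathbb Z/N\mathbb Z;Y)$ for all $N$.*
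3. *$\lambda_{Y^*}=\lambda_Y$.*

*Proof.* In the $\ell^2$ norm, (1.4) reads $\lambda\|Ba\|\le\|Da+\lambda Ba\|$. This condition is closed in $\lambda$, and it passes to smaller positive $\lambda$ by the triangle inequality. Restriction to a line gives $\lambda_Y\le\lambda_{\mathbb R}$. The Hilbert space criterion follows from Parseval's identity and the density of the roots of unity.

Let $\lambda$ be admissible for $\mathbb R$. A zero of $P_\lambda$ on the circle would be a zero of $B$, hence of $(1-z)A$. This is impossible because $B(1)=1$. Thus the number of zeros in the disc is the same for all admissible $\lambda$.

Choose $\delta>0$ so that $A$ has no zeros in $|z|\le1+\delta$. Then $A>0$ on $[0,1+\delta]$. For small $\lambda$, Rouché's theorem gives exactly one zero of $P_\lambda$ in this larger disc. It lies in $(1,1+\delta)$, since $P_\lambda(1)>0>P_\lambda(1+\delta)$. So there are no zeros in the unit disc.

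Now $K_\lambda(0)=0$, $K_\lambda(1)=1$ and $|K_\lambda|\le1$ on the disc. Schwarz's lemma gives $1\le K_\lambda'(1)=A(1)/\lambda$. On periodic sequences, $C_\lambda$ is invertible and $B=K_\lambda C_\lambda$. This proves (1) and (2). Part (3) follows by taking adjoints and reversing the index. □

**Lemma 1.5.** *Let $\{u_n\}$ and $\{y_n\}$ be bounded finite or infinite sequences in $X$, with $\inf_{n\ne k}\|u_n-u_k\|>0$. Suppose that $\phi(q,y_n)\le\phi(q,u_n)-2\kappa$ for all $n$, where $q\in X$ and $\kappa>0$. Then there is a Lipschitz relatively nonexpansive $T:X\to X$ with $F(T)=\{q\}$, $Tu_n=y_n$ and $\inf_n\|u_n-Tu_n\|>0$.*

*Proof.* The function $\phi(q,\cdot)$ is uniformly continuous on bounded sets. Choose $r>0$ so that the balls of radius $r$ about the $u_n$ are disjoint and $\phi(q,x)\ge\phi(q,u_n)-\kappa$ on the $n$th ball. None of these balls contains $q$. The mapping
$$Tx=q+\sum_n\max\{0,\,1-\|x-u_n\|/r\}\,(y_n-q)$$
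is Lipschitz and equals $q$ outside the balls. On the $n$th ball, (A3) gives
$$\phi(q,Tx)\le\phi(q,y_n)\le\phi(q,x)-\kappa .$$
Hence $\|x-Tx\|$ is bounded away from zero on the union of the balls. If $x_k-Tx_k\to0$, then eventually $Tx_k=q$, so $x_k\to q$. Thus $\hat F(T)=F(T)=\{q\}$. □

The paper has three main results.

- Theorem 2.1 shows that $\lambda_X$ separates convergence from failure, for every algorithm (1.2) satisfying (1.3) and every infinite-dimensional $X$ as above.
- Theorem 2.4 treats one-step inertia and characterizes the spaces with the largest and the smallest critical step. In particular, (1.1) is insufficient in every infinite-dimensional $X$ that is not a Hilbert space.
- Theorem 3.3 gives the asymptotics of the one-step threshold in $L^p$ and in the Schatten classes.

We know of no earlier exact criterion of this kind for individual non-Hilbert spaces.

Several ideas come from elsewhere. Our Lyapunov function is Willems' *required supply* [23]. Algorithms are treated as linear systems with nonlinear feedback in [15], and cycles obstruct convergence in [12]. The subsequence argument in Step 4 below is in the spirit of Maingé [16]. The point that makes our criterion exact is in Step 5: a distant fixed point converts a violation of the summed inequality (1.4) into an inequality at every iteration.

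## 2. Main Results

We first prove the general criterion and then specialize to one inertial coefficient.

**Theorem 2.1.** *Let $X$ be uniformly convex and uniformly smooth, assume (1.3), and let $\{\alpha_n\}\subset[0,1]$.*

(i) *Suppose that*
$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\lambda_X,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty .$$
*Then, for every relatively nonexpansive $T:X\to X$ and all $v,t_0,\dots,t_m\in X$, the sequence $\{t_n\}$ defined by (1.2) converges strongly to $\Pi_{F(T)}v$.*

(ii) *Suppose that $X$ is infinite-dimensional and $\lambda_n\equiv\lambda>\lambda_X$. Then there are $v,t_0,\dots,t_m\in X$ and a Lipschitz relatively nonexpansive $T:X\to X$ such that $\{t_n\}$ is bounded, $\inf_n\|u_n-Tu_n\|>0$, and no weak cluster point of $\{t_n\}$ is a fixed point of $T$.*

*Proof.* Steps 1–4 prove (i), and Steps 5–6 prove (ii). Once $q\in X$ is chosen, we write
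$$q^*=Jq,\qquad V(a)=\phi(q,J^{-1}a)=\|q\|^2-2\langle q,a\rangle+\|a\|^2\quad(a\in X^*).$$
The function $V$ is convex and nonnegative, $V(q^*)=0$, and $\nabla V(a)=2(J^{-1}a-q)$.

For (i), take $q=\Pi_{F(T)}v$ and $\lambda=\lambda_X$. By Lemma 1.4, $\lambda$ is admissible for $X^*$. Put
$$a_n=Jt_n,\quad b_n=Ju_n,\quad c_n=(C_\lambda a)_n,\quad d_n=JTu_n,\quad\theta_n=\lambda_n/\lambda,\quad\beta_n=\alpha_n/\lambda .$$
Then $V(d_n)\le V(b_n)$, and (1.2) becomes
$$c_n=(1-\theta_n-\beta_n)b_n+\theta_nd_n+\beta_nJv.\tag{2.1}$$

**Step 1.** *We construct a Lyapunov function.*

Let $e$ be a two-sided sequence in $X^*$ that equals $q^*$ except at finitely many indices. Then
$$\sum_{j\in\mathbb Z}\big[V((C_\lambda e)_j)-V((Be)_j)\big]\ge0.\tag{2.2}$$
To see this, periodize $e$ with a long period. The sum of $De$ over a period is zero, so the linear terms of $V$ cancel and (2.2) reduces to (1.4).

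For $s\in(X^*)^{m+1}$, define
$$S(s)=\inf\sum_{j\le-1}\big[V((C_\lambda e)_j)-V((Be)_j)\big].$$
The infimum is over all sequences $(e_j)_{j\le0}$ with $(e_{-m},\dots,e_0)=s$ and $e_j=q^*$ for all sufficiently negative $j$. Put $s_n=(a_{n-m},\dots,a_n)$ and $S_n=S(s_n)$. We claim that
$$V(b_n)\le S_n\le U(s_n),\qquad S_{n+1}\le S_n+V(c_n)-V(b_n),\tag{2.3}$$
where $U$ is continuous, has at most quadratic growth, and vanishes at $(q^*,\dots,q^*)$.

For the upper bound, take $e_j=q^*$ for $j<-m$ and put $U(s)=\sum_{j=-m-1}^{-1}V((C_\lambda e)_j)$. The last inequality in (2.3) follows by appending $a_{n+1}$ to a competitor for $S(s_n)$.

For the lower bound, extend any competitor for $S(s_n)$ to positive indices by requiring $(C_\lambda e)_j=q^*$ for $j\ge0$. Lemma 1.3, with $Q=P_\lambda$, gives $e_j\to q^*$. Replace $e_j$ by $q^*$ for $j>L$ and apply (2.2). The term with $j=0$ is $-V(b_n)$, and those with $0<j<L$ are nonpositive. At most $m+1$ further terms with $j\ge L$ are nonzero, and they tend to zero as $L\to\infty$. Hence the sum over $j\le-1$ is at least $V(b_n)$. This proves (2.3).

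**Step 2.** *We show that the motion is slow wherever $S_n$ has stopped decreasing.*

For some $\delta>0$ and all large $n$, both $\theta_n$ and $1-\theta_n-\beta_n$ are at least $\delta$. Write $c_n=(1-\beta_n)f_n+\beta_nJv$, where $f_n$ is a convex combination of $b_n$ and $d_n$. If $\|b_n\|,\|d_n\|\le R$, then (2.3) and Lemma 1.2(3) give
$$S_{n+1}\le S_n+\beta_n\big(V(Jv)-V(b_n)\big)-\delta^2R^2g(\|b_n-d_n\|/R).\tag{2.4}$$
Put $\gamma_n=2\langle J^{-1}c_n-q,Jv-q^*\rangle$. The gradient inequality at $c_n$ gives
$$V(c_n)\le V\big((1-\beta_n)f_n+\beta_nq^*\big)+\beta_n\gamma_n\le(1-\beta_n)V(b_n)+\beta_n\gamma_n.$$
Therefore, for large $n$,
$$S_{n+1}\le S_n+\beta_n\big(\gamma_n-V(b_n)\big).\tag{2.5}$$

We shall use the following observation.

> **(W)** Let $N_i\to\infty$ and $R_i\ge1$. Suppose that $a_n,b_n,d_n$ have norm at most $R_i$ for $n\le N_i$, and that $\limsup_i(S_{N_i-L}-S_{N_i})\le0$ for every fixed $L$. Then $c_{N_i-1}$, $d_{N_i-1}$ and all components of $s_{N_i}$ lie within $o(R_i)$ of $b_{N_i-1}$.

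Indeed, summing (2.4) over $N_i-L\le n<N_i$ shows that $\|b_n-d_n\|=o(R_i)$ in this window. The same then holds for
$$(Da)_n=\lambda_n(d_n-b_n)+\alpha_n(Jv-b_n).$$
Apply Lemma 1.3 with $Q=A$ to the differences $a_n-a_{n-1}$. For fixed $0\le l<L$, it gives
$$\limsup_i\|a_{N_i-l}-a_{N_i-l-1}\|/R_i\le2M\rho^{L-l}.$$
Since $L$ is arbitrary, these differences are $o(R_i)$. The definitions of $B$ and $C_\lambda$ now give (W).

**Step 3.** *We prove boundedness.*

By (2.3) and (A1), $\|b_n\|,\|d_n\|\le\|q\|+\sqrt{S_n}$. Using (2.1) and Lemma 1.3 with $Q=P_\lambda$, we find $M'\ge1$ such that
$$\|a_n\|,\|b_n\|,\|d_n\|\le M'\Big(1+\max_{m\le j\le N}S_j\Big)^{1/2}\qquad(n\le N).\tag{2.6}$$

Suppose that $\{S_n\}$ is unbounded. Choose $N_i$ such that $S_{N_i}\to\infty$ and $S_{N_i}>S_n$ for $m\le n<N_i$. Then (W) applies with $R_i=M'(1+S_{N_i})^{1/2}$. By (2.4), $V(b_{N_i-1})<V(Jv)$ for large $i$, so $\{b_{N_i-1}\}$ is bounded. Thus $s_{N_i}=o(R_i)$, and
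$$S_{N_i}\le U(s_{N_i})=o(R_i^2)=o(S_{N_i}),$$
a contradiction. Hence $\{S_n\}$ is bounded, and by (2.6) so are all the iterates.

**Step 4.** *We prove that $t_n\to q$.*

Suppose that $\ell=\limsup S_n>0$. We claim that there are $\kappa>0$ and $n_*$ such that
$$n\ge n_*,\quad S_{n+1}>\ell-\kappa\quad\Longrightarrow\quad S_{n+1}\le S_n-\kappa\beta_n.\tag{2.7}$$
Otherwise there are $n_i\to\infty$ with $S_{n_i+1}\to\ell$ and $S_{n_i+1}>S_{n_i}-\beta_{n_i}/i$. By (2.5),
$$V(b_{n_i})<\gamma_{n_i}+1/i .$$
Apply (W) with $N_i=n_i+1$ and constant $R_i$. It gives $u_{n_i}-Tu_{n_i}\to0$ and $J^{-1}c_{n_i}-u_{n_i}\to0$. Every weak cluster point of $\{u_{n_i}\}$ therefore lies in $F(T)$, and Lemma 1.2(1) yields $\limsup\gamma_{n_i}\le0$.

It follows that $V(b_{n_i})\to0$, so $b_{n_i}\to q^*$. By (W), $s_{n_i+1}\to(q^*,\dots,q^*)$. Then (2.3) gives $S_{n_i+1}\to0$, a contradiction. This proves (2.7).

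There are arbitrarily large $N$ with $S_N>\ell-\kappa$. Applying (2.7) backwards from such an $N$ gives $S_{n_*}\ge\kappa\sum_{n=n_*}^{N-1}\beta_n$. This contradicts $\sum\alpha_n=\infty$.

Hence $S_n\to0$, and so $b_n\to q^*$. One more application of (W), with $N_i=i$, gives $a_n\to q^*$. Thus $t_n\to q$, and (i) is proved.

**Step 5.** *For $\lambda>\lambda_X$, we construct a cycle along which the required values of $T$ strictly decrease $V$.*

By Lemma 1.4(3), there is an $N$-periodic sequence $a$ in $X^*$ that violates (1.4). Put $b=Ba$, $c=C_\lambda a$ and $h_n=\|c_n\|^2-\|b_n\|^2$. The mean $\bar h$ of $h$ is negative.

By (1.3), $D$ maps the real $N$-periodic sequences onto those of mean zero. Choose a real $N$-periodic sequence $\tau$ with
$$2\lambda^{-1}(D\tau)_n=h_n-\bar h .$$
Since $X$ is infinite-dimensional, there is a unit vector $x$ annihilated by $a_1,\dots,a_N$. For $M,R>0$ and $\alpha\in[0,1]$, set
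$$q=Rx,\qquad v=-\frac MRx,\qquad\bar a_n=a_n+\frac{\tau_n}RJx,\qquad\bar b=B\bar a,$$
$$\bar d_n(\alpha)=(C_\lambda\bar a)_n+\frac\alpha\lambda(\bar b_n-Jv).$$
Then
$$\langle q,\bar d_n(\alpha)-\bar b_n\rangle=\lambda^{-1}\big[(D\tau)_n+\alpha((B\tau)_n+M)\big].$$
Consequently, as $R\to\infty$, the difference $V(\bar d_n(\alpha))-V(\bar b_n)$ converges, uniformly in $n$ and $\alpha$, to
$$\bar h+\Big\|c_n+\frac\alpha\lambda b_n\Big\|^2-\|c_n\|^2-\frac{2\alpha}\lambda\big((B\tau)_n+M\big).$$
Fix $M$ so large that this is at most $\bar h$ for all $n$ and $\alpha$. Then fix $R$ so large that
$$V(\bar d_n(\alpha))\le V(\bar b_n)+\bar h/2\quad\text{for all }n,\alpha,\qquad\max_n\|\bar a_n\|+1<R.\tag{2.8}$$

**Step 6.** *We realize a perturbation of this cycle as an orbit.*

By Riesz's lemma, choose unit vectors $e_n\in X^*$, $n\ge0$, with $e_n$ at distance at least $1/2$ from the span of $\bar a_1,\dots,\bar a_N,e_0,\dots,e_{n-1}$. For $\varepsilon\in(0,1)$, put
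$$a_n'=\bar a_n+\varepsilon e_n,\qquad t_n=J^{-1}a_n' .$$
For $n\ge m$, define
$$Ju_n=(Ba')_n,\qquad Jy_n=(C_\lambda a')_n+\frac{\alpha_n}\lambda(Ju_n-Jv).$$
If $\varepsilon$ is small, (2.8) gives $\phi(q,y_n)\le\phi(q,u_n)+\bar h/4$ for all $n$.

Let $B_j$ be the first nonzero coefficient of $B$. The choice of $e_n$ gives $\|Ju_n-Ju_k\|\ge\varepsilon|B_j|/2$ for $n\neq k$. As $J$ is uniformly continuous on bounded sets, the points $u_n$ are uniformly separated.

Lemma 1.5 now provides $T$ with $F(T)=\{q\}$, $Tu_n=y_n$ and residuals bounded away from zero. By construction, (1.2) holds. Finally, $\sup_n\|t_n\|<R=\|q\|$, so $q$ is not a weak cluster point. □

**Remark 2.2.** Steps 1–3 do not use $\sum\alpha_n=\infty$. If $\alpha_n\equiv0$ and the steps are as in (i), then $S_n$ converges by (2.4). By (W), $u_n-Tu_n\to0$ and all weak cluster points of the bounded sequence $\{t_n\}$ are fixed points. Part (ii) includes $\alpha_n\equiv0$. So in infinite dimensions, $\lambda_X$ is also the threshold for vanishing residuals in the unanchored iteration.

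From now on we take **one-step inertia**: $m=1$ and $\mu_1=\nu_1=\mu\in(0,1)$. The algorithm is
$$
\begin{cases}
Ju_n=Jt_n+\mu(Jt_n-Jt_{n-1}),\\
Jt_{n+1}=\alpha_nJv+(1-\alpha_n-\lambda_n)Ju_n+\lambda_nJTu_n .
\end{cases}\tag{2.9}
$$
Put
$$\lambda_-=\Big(\frac{1-\mu}{1+\mu}\Big)^2,\qquad\lambda_+=\frac{(1-\mu)^2}{1-\mu+2\mu^2},\qquad\rho_0=\frac{2\mu}{1+\mu},$$
so that $0<\lambda_-<\lambda_+<1$ and $\rho_0<1$. Here $B=1+\mu-\mu z$ and $P_\lambda=1-(1-\lambda)zB$. For $z=e^{i\omega}$ and $y=1-\cos\omega$, direct expansion gives
$$|P_\lambda|^2-\lambda^2|B|^2=2y\big[(1-\mu)^2-\lambda(1-\mu+2\mu^2)\big]+4(1-\lambda)\mu y^2.\tag{2.10}$$
Thus $\lambda_{\mathbb R}=\lambda_+$, in agreement with (1.1).

For $\lambda\in[\lambda_-,\lambda_+]$, write
$$\lambda=\lambda_-+(1-\lambda_-)\sin^2\vartheta,\quad 0\le\vartheta<\pi/2,\qquad\rho=\sqrt{(1-\lambda)\mu}\le\rho_0.\tag{2.11}$$
Then $P_\lambda=1-2\rho z\cos\vartheta+\rho^2z^2$ and $K_\lambda=\frac\lambda{1-\lambda}(P_\lambda^{-1}-1)$. Hence
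$$k_j=\frac\lambda{1-\lambda}\,\rho^j\,\frac{\sin((j+1)\vartheta)}{\sin\vartheta}\qquad(j\ge1),\tag{2.12}$$
where the last quotient means $j+1$ if $\vartheta=0$.

Write $k_j^-=\max\{-k_j,0\}$. This vanishes when $(j+1)\vartheta\le\pi$, and $|k_j|=O((j+1)\rho_0^j)$ uniformly in $\lambda$. So, for fixed $r\ge0$ and $\vartheta\downarrow0$,
$$\sum_j(2j)^{r+1}k_j^-=O\big(\vartheta^{-r-2}\rho_0^{\pi/\vartheta}\big),\tag{2.13}$$
while $k_1$ and $k_2$ have positive limits.

**Lemma 2.3.** *Let $\lambda\in[\lambda_-,\lambda_+]$.*

1. *If $\lambda$ is admissible for $X$, then $\phi(x+k_jh,x)\le\phi(x+h,x)$ for all $x,h\in X$ and $j\ge1$.*
2. *Suppose that, for some $\Delta\ge1$, $r\ge0$ and all finite sequences $x_0,\dots,x_l$ in $X$,*
$$\phi(x_0,x_l)\le\Delta\,l^r\sum_{i=1}^l\min\{\phi(x_{i-1},x_i),\phi(x_i,x_{i-1})\}.\tag{2.14}$$
*If $\Delta\sum_j(2j)^{r+1}k_j^-\le\min\{k_1,k_2\}$, then $\lambda$ is admissible for $X$.*

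*Proof.* Let $c$ be $N$-periodic and $b=k*c$. Sums over $n$ are taken over one period.

For (1), let $c_n=x+h$ when $N$ divides $n$, and $c_n=x$ otherwise. Since $\sum b_n=\sum c_n$, admissibility gives $\sum_n\phi(b_n,x)\le\phi(x+h,x)$. Keep the term $n=j$ and let $N\to\infty$.

For (2), put $E_j=\sum_n\phi(c_{n-j},b_n)$. Since $\sum k_j=1$,
$$\sum_n\|c_n\|^2-\sum_n\|b_n\|^2=\sum_jk_jE_j.\tag{2.15}$$
For $j\ge3$, apply (2.14) to the chain
$$c_{n-j},\ b_{n-j+2},\ c_{n-j+1},\ b_{n-j+3},\ \dots,\ c_{n-2},\ b_n .$$
It has $2j-3$ links, each joining some $b_i$ to $c_{i-1}$ or $c_{i-2}$. Summing over $n$ gives $E_j\le\Delta(2j)^{r+1}(E_1+E_2)$. Hence (2.15) is nonnegative. □

We call $\phi$ *quasi-symmetric* if $\phi(x,y)\le M\phi(y,x)$ for some $M$ and all $x,y\in X$. For Bregman distances, this means that the symmetry coefficient of [4] is positive; see also [14, 20]. Its connection with doubling inequalities, used below, is familiar from quasisymmetric convexity [5].

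**Theorem 2.4.** *Let $X$ be uniformly convex and uniformly smooth, and let $\mu\in(0,1)$. The critical step of (2.9) satisfies $\lambda_-\le\lambda_X\le\lambda_+$. Moreover:*

(i) *$\lambda_X=\lambda_+$ if and only if the norm of $X$ comes from an inner product.*

(ii) *$\lambda_X>\lambda_-$ if and only if $\phi$ is quasi-symmetric.*

*Proof.* At $\lambda=\lambda_-$, all $k_j$ are positive, so convolution with $k$ has norm one. The upper bound and the Hilbert case follow from (2.10) and Lemma 1.4.

**Step 1.** *If $\lambda_+$ is admissible, then $X$ is a Hilbert space.*

Let $\lambda=\lambda_+$ and $\pi_j=\mu^j/(1+\mu)^{j+1}$ for $j\ge0$. Since $B^{-1}=\sum\pi_jz^j$, the relation $b=k*c$ can be written as
$$c_n=b_n+\lambda^{-1}\Big(\sum_{j\ge0}\pi_jb_{n+1-j}-b_n\Big).$$
The moments $m_i=\sum_j\pi_j(1-j)^i$ are
$$m_1=1-\mu,\qquad m_2=1-\mu+2\mu^2,\qquad m_3=1-\mu-6\mu^3 .$$
Put $\xi=m_1/\lambda$. As $\lambda=m_1^2/m_2$ and $m_3<m_1<m_2$, we have
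$$\frac{m_2}\lambda=\xi^2,\qquad\chi:=\frac{m_3}\lambda-\xi^3=\frac{m_2(m_1m_3-m_2^2)}{m_1^3}\ne0 .$$
Let $y$ be a smooth real function of period one, $\varepsilon=1/N$, and $b_n=y(n\varepsilon)$. Taylor's formula gives, uniformly in $n$,
$$c_n=y((n+\xi)\varepsilon)+\tfrac16\chi\varepsilon^3y'''(n\varepsilon)+O(\varepsilon^4).$$

Fix $x,h\in X$, and let $G$ be the convolution of $s\mapsto\|x+sh\|^2$ with a nonnegative smooth mollifier. Since convolution with $k$ preserves constants, admissibility gives $\sum G(b_n)\le\sum G(c_n)$. Equally spaced Riemann sums of a smooth periodic function have error $O(\varepsilon^4)$, uniformly in the offset. Hence
$$0\le\varepsilon\sum_{n=1}^N\big[G(c_n)-G(b_n)\big]=\frac{\chi\varepsilon^3}6\int_0^1G'(y)y'''+O(\varepsilon^4).$$
Replacing $y(t)$ by $y(-t)$ reverses the sign of the integral, so the integral vanishes. Two integrations by parts give $\int_0^1G'''(y)(y')^3=0$.

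Take $y=s+\delta y_0$ with $\int_0^1(y_0')^3\ne0$, divide by $\delta^3$, and let $\delta\to0$. This gives $G'''(s)=0$. Letting the mollifier concentrate at zero, we see that $s\mapsto\|x+sh\|^2$ is a polynomial of degree at most two. Its coefficient of $s^2$ is $\|h\|^2$, so the parallelogram law holds.

**Step 2.** *If $\lambda_X>\lambda_-$, then $\phi$ is quasi-symmetric.*

At $\lambda=\lambda_X$, some coefficient in (2.12) is negative. Lemma 2.3(1) gives $\gamma>0$ with $\phi(x-\gamma h,x)\le\phi(x+h,x)$ for all $x,h$.

Fix $x,h$, let $\sigma=dG'$ be the measure in (A3), and put $t=2/(2+\gamma)$. At the point $x+th$, with increment $-th$, this inequality yields
$$\frac{\gamma t}2\,\sigma[t,1]\le\phi\big(x+(1+\gamma)th,x+th\big)\le\phi(x,x+th)\le t\,\sigma[0,t].$$
Since $\phi(x+h,x)\ge(1-t)\sigma[0,t]$, we conclude that
$$\phi(x,x+h)\le\sigma[0,1]\le(1+2/\gamma)\,\sigma[0,t]\le(1+2/\gamma)^2\phi(x+h,x).$$

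**Step 3.** *If $\phi$ is quasi-symmetric with constant $M$, then $\lambda_X>\lambda_-$.*

The function $H(s)=\phi(x+sh,x)$ satisfies
$$sH'(s)=\phi(x+sh,x)+\phi(x,x+sh)\le(1+M)H(s).$$
With $M_1=2^{1+M}$, it follows that
$$\phi(x+2h,x)\le M_1\phi(x+h,x).\tag{2.16}$$
By (A3), (2.16) and quasi-symmetry,
$$\phi(y-h,y)\le\phi(y-h,y+h)\le M_1\phi(y,y+h)\le MM_1\phi(y+h,y).$$
Now (A2) gives $\phi(w,x)\le M_2[\phi(w,y)+\phi(y,x)]$ for all $w,x,y$, with $M_2=1+MM_1$. Repeated bisection of a chain proves (2.14) with $r=\log_2M_2$ and $\Delta=MM_2$. By (2.13) and Lemma 2.3(2), every $\lambda>\lambda_-$ sufficiently close to $\lambda_-$ is admissible. □

**Corollary 2.5.** *Let $X$ be infinite-dimensional, uniformly convex and uniformly smooth. Let $\mu\in(0,1)$, and let $\{\alpha_n\}$ be as in Theorem 2.1(i). Then (2.9) converges strongly to $\Pi_{F(T)}v$ for all relatively nonexpansive $T$, all $v,t_0,t_1$, and all constant steps $\lambda>0$ satisfying (1.1) if and only if $X$ is a Hilbert space.*

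*Proof.* Condition (1.1) says that $\lambda<\lambda_+$. Combine Theorems 2.1 and 2.4(i). □

## 3. Illustrations

We write $s^{\langle r\rangle}=|s|^r\operatorname{sign}s$.

### 3.1. Finite Dimensional Case

The algorithms of [2, 8] extrapolate in $X$ rather than in $X^*$. Without the projections, that step can fail for arbitrarily small inertia.

**Example 3.1.** *Let $X=\ell_p^2$ with $1<p<\infty$ and $p\ne2$, and let $\mu,\lambda\in(0,1)$. There is a Lipschitz relatively nonexpansive $T$ for which*
$$u_n=t_n+\mu(t_n-t_{n-1}),\qquad Jt_{n+1}=(1-\lambda)Ju_n+\lambda JTu_n$$
*has a nonconstant orbit of period two.*

Take $q=(1,0)$, a small $s\neq0$, and $\sigma=s^{\langle p-1\rangle}$. Define $\kappa$ by $2(1+\mu)\kappa=(1+\mu)^{p-1}+1+\mu^{p-1}$. Put
$$t=(0,1),\quad t'=(s,1+\kappa\sigma),\quad u=t+\mu(t-t'),\quad u'=t'+\mu(t'-t),$$
$$Jy=Ju+\lambda^{-1}(Jt'-Ju),\qquad Jy'=Ju'+\lambda^{-1}(Jt-Ju').$$
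Since $|s|^p=o(\sigma)$, we have $J(as,1+b\sigma)=(a^{\langle p-1\rangle}\sigma,1+b\sigma)+o(\sigma)$ for fixed real $a,b$. Also $\nabla V(0,1)=(-2,2)$. Therefore both $\phi(q,y)-\phi(q,u)$ and $\phi(q,y')-\phi(q,u')$ equal
$$\frac\sigma\lambda\big[(1+\mu)^{p-1}-1-\mu^{p-1}\big]+o(\sigma).$$
The bracket is nonzero, so both differences are negative for small $s$ of a suitable sign. Lemma 1.5 gives $T$ with $Tu=y$ and $Tu'=y'$. Then $t,t',t,t',\dots$ is an orbit.

### 3.2. Infinite Dimensional Case

**Example 3.2.** Give the plane $E$ a smooth, strictly convex norm whose unit circle near $x=(1,0)$ is the curve $x_1=1-\exp(-1/x_2^2)$. The space $X=E\oplus_2\ell^2$ is uniformly convex and uniformly smooth. For $h=(0,1)$, the function $\phi(x+sh,x)$ vanishes to infinite order at $s=0$, so (2.16) fails for every constant. Thus $\lambda_X=\lambda_-$, although $X$ is isomorphic to a Hilbert space.

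The classical function spaces lie strictly between the two extremes.

**Theorem 3.3.** *For $1<p<\infty$, let $X_p$ be an infinite-dimensional real $L^p$ space, or the Schatten class $S_p$ regarded as a real space. Fix $\mu\in(0,1)$, and let $\lambda_{X_p}$ be the critical step of (2.9).*

(i) *If $p\ne2$, then $\lambda_-<\lambda_{X_p}<\lambda_+$.*

(ii) *As $p\to2$, $\lambda_{X_p}\to\lambda_+$.*

(iii) *As $p^*=\max\{p,p/(p-1)\}\to\infty$,*
$$\lambda_{X_p}=\Big(\frac{1-\mu}{1+\mu}\Big)^2+\frac{4\pi^2\mu}{(1+\mu)^2}\Big(\log\frac{1+\mu}{2\mu}\Big)^2\,\frac{1+o(1)}{(\log p^*)^2}.$$

*Proof.* By Lemma 1.4(3), we may assume that $p\ge2$.

**Step 1.** *We compare $\phi$ with a squared Hilbert distance.*

Comparison through the Mazur map is standard, but we need the dependence on $p$. Put $d_p(s,t)=|s|^p-ps\,t^{\langle p-1\rangle}+(p-1)|t|^p$ and $c_p=\max\{3-p,1/2\}$. We claim that
$$c_p\big(s^{\langle p/2\rangle}-t^{\langle p/2\rangle}\big)^2\le d_p(s,t)\le(2p-3)\big(s^{\langle p/2\rangle}-t^{\langle p/2\rangle}\big)^2.\tag{3.1}$$
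This is clear for $t=0$. Otherwise normalize $t=1$ and put $w=|s|^{p/2}$. The weighted arithmetic–geometric mean inequality gives
$$2(p-1)w-(p-2)w^2\le pw^{2/p}\le2w+p-2 .$$
For $s\ge0$, this gives $(w-1)^2\le d_p\le(p-1)(w-1)^2$. For $s<0$, it gives $(3-p)(w+1)^2\le d_p\le(2p-3)(w+1)^2$. In that case also $d_p\ge w^2+1\ge(w+1)^2/2$. This proves (3.1).

For unit vectors in $L^p$, we have $\int d_p(x,y)=p(1-\langle x,Jy\rangle)$. Hence
$$c_p\big\|x^{\langle p/2\rangle}-y^{\langle p/2\rangle}\big\|_2^2\le p(1-\langle x,Jy\rangle)\le(2p-3)\big\|x^{\langle p/2\rangle}-y^{\langle p/2\rangle}\big\|_2^2.\tag{3.2}$$
The same holds for self-adjoint unit vectors in $S_p$. Indeed, take orthonormal eigenbases $(e_i)$ and $(f_j)$ of $x$ and $y$, and sum (3.1) over pairs of eigenvalues with weights $|\langle e_i,f_j\rangle|^2$. This case suffices, because $x\mapsto2^{-1/p}\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ is a real linear isometry and so preserves $\phi$.

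Write $\hat x=x/\|x\|$, and put $\Phi x=\sqrt{2c_p/p}\,\|x\|\,\hat x^{\langle p/2\rangle}$ and $\Phi0=0$. From (3.2) and the identity
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\big(1-\langle\hat x,J\hat y\rangle\big),$$
we obtain
$$\|\Phi x-\Phi y\|_2^2\le\phi(x,y)\le\Delta_p\|\Phi x-\Phi y\|_2^2,\qquad\Delta_p=\frac{2p-3}{c_p}.\tag{3.3}$$
Here $\Delta_p\le4p$, and $\Delta_p\to1$ as $p\to2$. In particular, $\phi$ is quasi-symmetric, and Theorem 2.4 gives (i).

**Step 2.** *We prove (ii).*

Fix $\lambda\in(\lambda_-,\lambda_+)$, and put $l_j=k_j-(\Delta_p-1)k_j^-$ and $L=\sum l_j$. By (2.10), there is $\delta>0$ such that $1-|K_\lambda(e^{i\omega})|^2\ge\delta\omega^2$ on $[-\pi,\pi]$.

The function $L^2-|\sum l_je^{ij\omega}|^2$ is even and vanishes at zero. As $p\to2$, it converges in $C^2$ to $1-|K_\lambda(e^{i\omega})|^2$, and $L\to1$. Hence $|\sum l_je^{ij\omega}|\le L$ for all $\omega$ when $p$ is close to $2$.

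For periodic $c$ and $b=k*c$, (2.15) and (3.3) give
$$\sum_n\big(\|c_n\|^2-\|b_n\|^2\big)\ge\sum_{j,n}l_j\|\Phi c_{n-j}-\Phi b_n\|_2^2=L\big(\|\Phi c\|^2+\|\Phi b\|^2\big)-2\langle l*\Phi c,\Phi b\rangle .$$
The last expression is nonnegative by Parseval's identity and the Cauchy–Schwarz inequality. So $\lambda$ is admissible for $p$ near $2$, which proves (ii).

**Step 3.** *We prove (iii).*

Fix $\kappa>0$. For large $p$, define $\lambda$ by (2.11) with
$$\vartheta=\frac{\kappa\pi\log(1/\rho_0)}{\log p}.$$
Then $\rho\to\rho_0$ and $\rho_0^{\pi/\vartheta}=p^{-1/\kappa}$.

Suppose first that $\kappa<1$. By (3.3), inequality (2.14) holds with $r=1$ and $\Delta=4p$. By (2.13),
$$\Delta\sum_j(2j)^2k_j^-=O\big(p^{1-1/\kappa}(\log p)^3\big)\to0 .$$
Lemma 2.3(2) shows that $\lambda$ is admissible for large $p$.

Suppose next that $\kappa>1$. Choose $j$ with $\pi\le j\vartheta<\pi+\vartheta$. For large $p$, (2.12) gives
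$$1\ge\gamma:=-k_j\ge\frac\lambda{1-\lambda}\rho^{\pi/\vartheta+1}=p^{-1/\kappa+o(1)}.$$
Put $s=(5p)^{-1/p}$. Since $s^{-1}-1=O(p^{-1}\log p)$, we have $(1+\gamma)s\ge1$ for large $p$. In an isometric copy of $\ell_p^2$ in $X_p$, take $x=(1,s)$ and $h=(0,-s)$. Then
$$\phi(x+h,x)\le2s^p,\qquad\phi(x-\gamma h,x)\ge2^{2/p}-1-3s^p>2s^p,$$
because $2^{2/p}-1\ge(2\log2)/p>5s^p$. By Lemma 2.3(1), $\lambda$ is not admissible.

Thus the angle corresponding to $\lambda_{X_p}$ is $(1+o(1))\pi\log(1/\rho_0)/\log p$. Substituting it into (2.11), with $1-\lambda_-=4\mu/(1+\mu)^2$, proves (iii). □

The correction in (iii) arises by matching the first sign change of a damped oscillation with a cutoff of size about $1/p$. The same mechanism produces the Brunet–Derrida correction to front speeds [7].

**Conclusion.** In an infinite-dimensional, uniformly convex and uniformly smooth space, inequality (1.4) determines the threshold at which an algorithm (1.2) satisfying the root condition ceases to converge for all relatively nonexpansive mappings. For one-step inertia, this threshold detects both the symmetry and the quasi-symmetry of Alber's functional. We have not treated the borderline step $\lambda=\lambda_X$ or inertial coefficients that vary with $n$. In finite dimensions, we have proved only the convergence half of the criterion.
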